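# The Sliced Wasserstein Loss Has Spurious Local Minima for Typical Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting $n$ points in $\mathbb R^d$ to a target cloud of the same size by minimizing the sliced Wasserstein distance, with the average over directions computed exactly. It has been open whether this loss has local minima other than the target. We prove that it does in every dimension $d\ge2$, and that this is the typical situation. If the target is sampled from any finite Gaussian mixture, or from any density bounded above and below on a smooth bounded domain, then the number of spurious local minima tends to infinity in probability as $n$ grows. We also show that such minima can be strict. For a suitable fixed data distribution, they trap gradient descent at an error which does not vanish with $n$.

## 1 Introduction

The sliced Wasserstein distance compares two distributions through their one-dimensional projections. Since it only requires sorting, it is a popular loss for texture synthesis and generative modeling [1, 2, 3, 4]. The loss is non-convex, yet gradient methods minimize it well in practice. An appealing explanation would be that averaging over all directions removes every bad local minimum.

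We examine this explanation in the most favorable setting, where the points move freely and a perfect fit is possible. Given a target $Y=(y_1,\dots,y_n)$ in $\mathbb R^d$, we minimize over $X=(x_1,\dots,x_n)$ the function
$$
F(X)=\mathbb E_\theta\big[w_\theta(X)\big],\qquad w_\theta(X)=\min_{\sigma\in S_n}\sum_{i=1}^n\big(\theta\cdot(x_i-y_{\sigma(i)})\big)^2, \tag{1}
$$
where $\theta$ is uniform on the unit sphere. Thus $F/n$ is the squared sliced Wasserstein distance between the two empirical measures, and $F$ vanishes exactly at the permutations of $Y$. Tanguy, Flamary and Delon [5], who studied this landscape in detail, record it as unknown whether the sliced loss has strict local optima. For Eq. (1), the question concerns optima other than these permutations.

We prove that such minima exist in every dimension $d\ge2$, once $n$ is large. Moreover, the target need not be chosen adversarially. A large sample from a standard Gaussian, or from the uniform distribution on a ball, has many spurious local minima with probability close to one. For some other distributions, there are local minima which place a constant fraction of the points far from all of the data.

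The proofs are geometric. We move two points of $Y$ to the other two corners of a parallelogram. Two families of directions barely notice this swap. In the remaining directions the projected cloud is dense, so the swap is absorbed cheaply by a long chain of small shifts. Undoing the swap continuously, however, is expensive in the first two families.

Sec. 2 states the results and the two lemmas which certify local minima. Sec. 3 describes the configurations we use, and Sec. 4 contains the proofs.

### 1.1 Related Work

The loss in Eq. (1) was introduced in [1], and its gradient was computed in [2]. Tanguy et al. [5] showed that it is semi-concave, and described its critical points by a fixed-point equation. They also analyzed the piecewise quadratic loss obtained by fixing finitely many directions. Non-optimal critical points of Eq. (1) exist already for $n=2$ (see [6, Example 1]), but criticality alone does not give a local minimum.

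Another line of work treats continuous targets. Bonnotte [7] proved that, among strictly positive densities on a ball, the only critical point is the target. Cozzi and Santambrogio [6] proved that the gradient flow on measures converges to a standard Gaussian target from every start with finite entropy and second moment. Vauthier, Korba and Mérigot [8] constructed lower-dimensional critical points, and showed that planar critical points containing a segment are unstable. For a discrete source, the preprint [9] computes the Hessian and proves non-concentration properties of local minima.

The closest negative result is the preprint [10], which constructs spurious critical measures that are Lyapunov stable for the flow on measures. As noted there, these cannot be local minima in the Wasserstein topology, since mixing in a little of the target lowers the loss. Our results concern actual local minima of the finite-dimensional problem. They also hold for ordinary random targets, including the Gaussian case, where the flow on measures converges.

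Our swap is the interchange operation of discrete tomography [11]. We certify a local minimum by comparing a candidate with an enclosing boundary, and use the fact that a strict comparison survives perturbation of the target. Safran and Shamir [12] argue in this way for two-layer ReLU networks, with a boundary estimate obtained from a computer-verified Hessian bound.

## 2 Main Results and Proof Technique

We call a local minimum $X$ *spurious* if $F(X)>0$, and *strict* if $F(X')>F(X)$ for all $X'\ne X$ near $X$. When counting minima, we identify clouds which differ by a permutation.

We begin with existence, at a size which does not depend on the dimension.

**Theorem 1.** *There is an absolute constant $n_0$ such that for all $d\ge2$ and $n\ge n_0$, there is a non-empty open set of targets $Y$ for which $F$ has a spurious local minimum.*

**Remark 1.** The condition $d\ge2$ is necessary. On the line, $F$ decreases along the segment which takes each $x_i$ to the target point of the same rank.

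Our main result is that spurious minima arise for ordinary data.

**Theorem 2.** *Let $d\ge2$, and let $\nu$ be either*

*(a) a finite mixture of non-degenerate Gaussians on $\mathbb R^d$, or*

*(b) a distribution on a bounded domain with $C^2$ boundary, whose density on the domain lies between two positive constants.*

*Let $y_1,\dots,y_n$ be i.i.d. from $\nu$. Then for every fixed $M$, the probability that $F$ has at least $M$ spurious local minima tends to $1$ as $n\to\infty$.*

The minima we find for Thm. 2 have a loss which tends to zero, and we do not show that they are strict. The next result addresses both points, for particular targets.

**Theorem 3.** *Let $d\ge2$.*

*(i) For all sufficiently large $n$, there is a non-empty open set of targets, for almost all of which $F$ has a strict spurious local minimum.*

*(ii) There are a distribution $\nu$ with a smooth, compactly supported density, and a constant $c>0$, with the following property. For an i.i.d. target, with probability tending to $1$, there is a compact convex set $K\subset(\mathbb R^d)^n$ such that:*

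- *the interior of $K$ contains a local minimum of $F$;*
- *gradient descent on $F$ with step sizes at most $d/2$, started in $K$, never leaves $K$;*
- *every $X\in K$ has $F(X)/n\ge c$, and has at least $cn$ points at distance at least $1$ from the support of $\nu$.*

**Remark 2.** The sample sizes required by our proofs are very large, and we have not optimized them. We make no claim on how often a random initialization leads to these minima.

We now explain how the minima are certified. Define
$$
\psi(x)=\mathbb E_\theta\Big[\min_j\big(\theta\cdot(x-y_j)\big)^2\Big].
$$
Every point must be matched to some target point, so $F(X)\ge\sum_i\psi(x_i)$. A surface on which $\psi$ is large therefore acts as a wall, however the other points move.

**Lemma 1.** *Let $\Omega_1,\dots,\Omega_J\subset\mathbb R^d$ be open sets, with $\psi\ge\beta$ on their boundaries. If $F(X^0)<\beta$, then $F$ has a local minimum with the same number of points as $X^0$ in each $\Omega_j$.*

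*Proof.* No cloud in the open set $\{F<\beta\}$ has a point on any $\partial\Omega_j$, so the numbers of points in the sets $\Omega_j$ are locally constant there. The set $\{F\le F(X^0)\}$ is compact, since $\psi(x)\to\infty$ as $|x|\to\infty$. Hence so is its subset on which these numbers agree with those of $X^0$. A minimizer of $F$ on this subset is a local minimum. ∎

If one of these numbers differs from that of $Y$, the minimum is spurious. This yields Thm. 1 and Thm. 2(a).

For the remaining results, we must also keep most points close to prescribed positions. Let $\sigma_\theta$ be the optimal matching in Eq. (1), obtained by sorting with ties broken by index. Following [5, 8], put
$$
T_i(X)=d\;\mathbb E_\theta\big[\theta\theta^\top y_{\sigma_\theta(i)}\big].
$$
Keeping the matchings of $X$ fixed, and using $\mathbb E[\theta\theta^\top]=I/d$, we get for every $X'$
$$
F(X')\le F(X)+\frac1d\sum_i\Big(|x_i'-T_i(X)|^2-|x_i-T_i(X)|^2\Big). \tag{2}
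$$
In particular, $\nabla_{x_i}F=\frac2d(x_i-T_i(X))$ wherever $F$ is differentiable. We use this formula to define gradient descent at the other points as well.

**Lemma 2.** *Let $K=K_1\times\dots\times K_n$ be a product of compact convex sets, and let $X^*$ minimize $F$ on $K$. If $T_i(X^*)$ lies in the interior of $K_i$, then so does $x_i^*$. If $T_i(X)\in K_i$ for all $i$ and all $X\in K$, then $K$ is invariant under gradient steps of size at most $d/2$.*

*Proof.* By Eq. (2), replacing $x_i^*$ by $T_i(X^*)$ lowers $F$ unless the two coincide. A gradient step of size at most $d/2$ replaces $x_i$ by a convex combination of $x_i$ and $T_i(X)$. ∎

## 3 Examples

Both configurations below lie in the plane of the first two coordinates. We write $(a,b)$ for the point $(a,b,0,\dots,0)$.

**Example 1 (four corners).** For $a,b\in\{\pm1\}$, let $\Gamma_{ab}$ be the L-shaped path from $(3a,b)$ through $(a,b)$ to $(a,3b)$. Let $\Gamma$ be the union of these four paths, and let
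$$
\Omega=\{x:\ 0<x^{(1)}<4,\ \ 0<x^{(2)}<4,\ \ |x''|<1\},
$$
where $x''$ consists of the last $d-2$ coordinates. We use two properties.

First, each point of $\partial\Omega$ lies on a hyperplane which misses $\Gamma$. One can take $x^{(1)}\in\{0,4\}$, or $x^{(2)}\in\{0,4\}$, or a hyperplane tangent to $|x''|=1$.

Second, consider any hyperplane which misses $\Gamma$. Each path lies on one side of it. No path is separated from the other three, because $(a,b)$ is the midpoint of $(3a,-b)$ and $(-a,3b)$. One diagonal pair of paths is not separated from the other, because both have the origin in their convex hull. So the hyperplane leaves all four paths on one side, or two adjacent paths on each side. In either case, *each side contains as many of the points $\pm(1,1)$ as of the points $\pm(1,-1)$.*

**Example 2 (a screen with slits).** Let $r>0$ be small and $R$ large. Let $\Sigma_1$ be the set of angles within $r^2$ of $0$ or $\pi$, and $\Sigma_2$ the set of angles within $2r^2$ of $\pm\pi/2$. The closure of
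$$
\{R(-\sin\omega,\cos\omega):\ \omega\notin\Sigma_1\cup\Sigma_2\}
$$
consists of four arcs of equal length. Place sites $z_1,\dots,z_k$ on these arcs, including their endpoints, so that consecutive sites on an arc are between $r^4$ and $2r^4$ apart in arc length. Every large $k$ is possible: choose $R$ so that the arcs have total length $\frac32r^4k$. The target will lie near the sites $z_j$ and $\pm(1,1)$, while the local minimum will have points near $\pm(1,-1)$.

## 4 Proofs

We write $B(z,t)$ for a closed Euclidean ball. The letters $c,C$ denote positive constants which may change between occurrences. They depend only on $d$ and, in Subsection 4.2, on $\nu$. We often use the bound
$$
\Pr_\theta\big(|\theta\cdot v|\le t\big)\le Ct/|v|. \tag{3}
$$

For a vector $\theta$, not necessarily of unit length, let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ be the sorted values of $\theta\cdot x_i$ and $\theta\cdot y_i$. Let $I_i$ be the open interval between $a_i$ and $b_i$, so that $w_\theta(X)=\sum_i|I_i|^2$. Let
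$$
N(t)=\#\{i:a_i\le t\}-\#\{i:b_i\le t\}.
$$
Note that $\int|N|\le\sum_i|\theta\cdot(x_i-y_{\sigma(i)})|$ for every permutation $\sigma$. Also, changing each number in a list by at most $u$ changes each sorted value by at most $u$.

The following three lemmas are proved in Subsection 4.4.

**Lemma 3.** *For all but finitely many $t$, exactly $|N(t)|$ of the intervals $I_i$ contain $t$. Each non-empty $I_i$ contains fewer than $\max|N|$ of the values $b_j$, counted with multiplicity. Moreover,*
$$
w_\theta(X)\ge2\int|N(t)|\,\min_j|t-b_j|\,dt .
$$

The next lemma says that the swap in Example 1 is cheap.

**Lemma 4.** *Let $\delta\le1/4$, and suppose that every point of $\Gamma$ is within $\delta$ of a point of $Y$. Choose points $p_\pm$ of $Y$ within $\delta$ of $\pm(1,1)$, and obtain $X^0$ from $Y$ by replacing them with $\pm(1,-1)$. Then $X^0$ has one point fewer than $Y$ in $\Omega$, and for every $\theta\neq0$,*
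$$
w_\theta(X^0)\le10|\theta|^2\min\{4\delta,G_\theta\},
$$
*where $G_\theta$ is the largest length of an open subinterval of $[-2,2]$ containing no value $\theta\cdot y_j/|\theta|$.*

The last lemma says that a local change has little effect on distant points.

**Lemma 5.** *Let $z_0,\dots,z_k$ be distinct points, and let $0\le u'\le u\le\min\{L,g\}$. Suppose the indices are split into groups $0,\dots,k$, such that:*

- *$x_i,y_i\in B(z_0,L)$ for $i$ in group $0$;*
- *$x_i\in B(z_j,u)$ and $y_i\in B(z_j,u')$ for $i$ in group $j\ge1$;*
- *$|I_i|\le g$ for all $i$ and all unit $\theta$.*

*For $j\ge1$, put $P_j=\sum_{l\ne0,j}u/|z_j-z_l|$ and $Q_j=L/|z_j-z_0|$. Then for $i$ in group $j$,*
$$
\Pr_\theta\big(\sigma_\theta(i)\text{ is not in group }j\big)\le C(P_j+Q_j),\qquad |T_i(X)-z_j|\le C(u'+uP_j+gQ_j).
$$

### 4.1 Proof of Thm. 1

In this proof we take $\theta$ to be standard Gaussian, which multiplies both $F$ and $\psi$ by $d$. Let $Y\subset\Gamma$ and fix $x\in\partial\Omega$. For $y\in\Gamma$,
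$$
\theta\cdot(x-y)=g_1(x^{(1)}-y^{(1)})+g_2(x^{(2)}-y^{(2)})+g_3|x''|,
$$
where $g_1,g_2,g_3$ are independent standard Gaussians which do not depend on $y$. The three coefficients have absolute value at most $7$. One of them, the same for all $y$, has absolute value at least $1$. If the corresponding $|g_i|$ is at least $1$, and the other two are at most $1/28$, then $|\theta\cdot(x-y)|\ge1/2$ for all $y\in\Gamma$. Therefore, on $\partial\Omega$,
$$
\psi\ge\beta:=\tfrac14\Pr(|g_1|\ge1)\Pr(|g_1|\le1/28)^2 .
$$

Let $\delta=\beta/100$. For all $n$ above an absolute constant, we can choose $Y\subset\Gamma$ satisfying the assumption of Lemma 4. Applying that lemma in the plane gives
$$
F(X^0)\le40\delta\,\mathbb E[g_1^2+g_2^2]=80\delta<\beta .
$$
By Lemma 1, there is a local minimum with one point fewer than $Y$ in $\Omega$, and it is therefore spurious. The inequality $F(X^0)<\min_{\partial\Omega}\psi$ and the number of target points in $\Omega$ are both preserved by small perturbations of $Y$. ∎

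### 4.2 Proof of Thm. 2

#### 4.2.1 Gaussian Mixtures

We show that affine copies of Example 1 appear among the outermost points of the sample.

**Reduction.** Choose a direction along which distinct covariance matrices of the mixture give distinct variances, and distinct means have distinct projections. Select the component with the largest variance in this direction, breaking ties by the larger mean. Apply an affine map which makes this component standard. Then $\nu\ge c\,\mathcal N(0,I)$, and there is an open spherical cap $U$, smaller than a hemisphere, such that for all large $t$,
$$
\nu\{x:\theta\cdot x\ge t\}\le e^{-t^2/2}/t\qquad\text{for all }\theta\in U. \tag{4}
$$
The affine map amounts to reweighting the directions by a function bounded above and below. It therefore changes $F$ and $\psi$ by at most a constant factor $C_0$. We estimate both in the new coordinates, and apply Lemma 1 in the original ones.

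**Local coordinates.** Define $R$ by $ne^{-R^2/2}=R$, so that $R\to\infty$. Given $e\in U$, identify $e^\perp$ with $\mathbb R^{d-1}$, and write
$$
x=v+(R+h/R)\,e,\qquad \xi=(v,h)\in\mathbb R^{d-1}\times\mathbb R.
$$
In these coordinates, $n\nu$ has density at least $c\exp(-h-h^2/(2R^2)-|v|^2/2)$. This is bounded below on $B(0,4)$.

For $s\in\mathbb R^{d-1}$, put $\hat s=(s,1)$, $\kappa_s=(1+|s|^2/R^2)^{1/2}$ and $\theta_s=(e+s/R)/\kappa_s$. Then
$$
\theta_s\cdot x=\frac{R+\hat s\cdot\xi/R}{\kappa_s}. \tag{5}
$$
The map $s\mapsto\theta_s$ parameterizes a hemisphere, with surface element $R^{1-d}\kappa_s^{-d}\,ds$. After multiplying $F$ and $\psi$ by a common factor depending only on $d$ and $R$, we thus have
$$
F=\int w_{\hat s}\,\kappa_s^{-d-2}\,ds,\qquad \psi(\xi)=\int\min_j\big(\hat s\cdot(\xi-y_j)\big)^2\kappa_s^{-d-2}\,ds,
$$
where all points are written in local coordinates. We place $\Gamma$ and $\Omega$ in these coordinates.

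**The wall.** Missing $\Gamma$ is an open condition on a hyperplane. By the first property in Example 1, each $\xi\in\partial\Omega$ therefore lies on a hyperplane which misses $\Gamma$ and has a normal of the form $\hat s$. By compactness, there are a cube $S\subset\mathbb R^{d-1}$ and $\beta>0$, depending only on $d$, such that
$$
\int_S\min\{1,\operatorname{dist}(\hat s\cdot\xi,\hat s\cdot\Gamma)\}^2\,ds\ge2\beta\qquad\text{for all }\xi\in\partial\Omega. \tag{6}
$$
Let $L=1+6\max_{s\in S}|\hat s|$. Let $D$ be the union of the half-spaces $\{\hat s\cdot\xi\ge-L\}$, over the vertices $s$ of $S$. Since $\partial\Omega\subset B(0,6)$, we have $\hat s\cdot(\xi-\xi')\ge1$ whenever $s\in S$, $\xi\in\partial\Omega$ and $\xi'\notin D$. By Eq. (5), each of these half-spaces has the form $\{\theta_s\cdot x\ge R-O(1/R)\}$. So Eq. (4) gives $n\nu(D)\le C$ for large $n$.

Given a small $\delta>0$, choose disjoint balls $B_1,\dots,B_m\subset D$ of radius at most $\delta/2$, whose centers lie on $\Gamma$ and form a $\delta/2$-net of it. Let $E$ be the event that each $B_l$ contains exactly one sample point, and $D$ contains no other. On $E$, Lemma 4 applies and defines a cloud $X^0$. Also on $E$, Eq. (6) gives $\psi\ge\beta$ on $\partial\Omega$, provided that $\delta$ is small and $n$ is large.

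**The cost of the swap.** Consider $n-m$ independent points drawn from $\nu$. Let $G_{\hat s}$ be the gap length in Lemma 4 computed from these points alone, and set
$$
H=10\int|\hat s|^2\min\{4\delta,G_{\hat s}\}\,\kappa_s^{-d-2}\,ds .
$$
We claim that, uniformly in $e$,
$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb E[H]=0. \tag{7}
$$
By Eq. (5), $n$ times the density of $\hat s\cdot\xi$ at $t$ is at least
$$
\frac c{\kappa_s}\exp\Big(\frac{|s|^2-2t-t^2/R^2}{2\kappa_s^2}\Big).
$$
For $|s|\ge20$, $R\ge5$ and $|t|\le2|\hat s|$, the exponent is at least $|s|^2/(4\kappa_s^2)\ge\min\{|s|,R\}^2/8$. Since $|\hat s|\ge\kappa_s$, it follows that $n$ times the density of $\hat s\cdot\xi/|\hat s|$ on $[-2,2]$ is at least
$$
\Lambda=c\exp\big(\min\{|s|,R\}^2/8\big).
$$
Split $[-2,2]$ into $\lceil\sqrt\Lambda\rceil$ equal intervals. A union bound on the event that one of them is empty gives $\mathbb E[G_{\hat s}]\le C\Lambda^{-1/2}$.

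Moreover, $|\hat s|\le R\kappa_s$, so $\int|\hat s|^2\kappa_s^{-d-2}ds\le CR^{d+1}$. For any $s_0\ge20$, we obtain
$$
\mathbb E[H]\le C\delta s_0^{d+1}+C\int_{|s|\ge s_0}|\hat s|^2e^{-|s|^2/16}\,ds+CR^{d+1}e^{-R^2/16}.
$$
Letting $n\to\infty$, then $\delta\to0$, and then $s_0\to\infty$ proves Eq. (7).

**Finding many copies.** Fix $\varepsilon>0$. By Eq. (7), we can fix $\delta$ so that $\Pr(H\ge\beta/C_0^2)\le\varepsilon$ for large $n$. Next, fix $J$ distinct directions $e^1,\dots,e^J\in U$. Use a superscript $j$ for the objects attached to $e^j$, and put $q^j=\prod_{l=1}^m n\nu(B_l^j)$. Each $q^j$ is bounded below by a positive number independent of $n$ and $J$. We have
$$
\Pr(E^j)=\frac{n!}{(n-m)!}\prod_l\nu(B^j_l)\,\big(1-\nu(D^j)\big)^{n-m}=(1+o(1))\,q^je^{-n\nu(D^j)}\ge cq^j .
$$

For $j\ne j'$, add the inequalities defining a half-space of $D^j$ and a half-space of $D^{j'}$. This shows that their intersection lies in a half-space $\{\theta\cdot x\ge(1+\eta)R\}$, with $\theta\in U$ and with $\eta>0$ independent of $n$. By Eq. (4), $n\nu(D^j\cap D^{j'})\to0$. The same counting formula then gives $\Pr(E^j\cap E^{j'})\le(1+o(1))\Pr(E^j)\Pr(E^{j'})$.

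Let $\mu=\sum_j\Pr(E^j)$. By Chebyshev's inequality, at least $\mu/2$ of the events $E^j$ occur, with probability at least $1-4/\mu-o(1)$.

Call $j$ *bad* if $E^j$ occurs but the corresponding swap has $F(X^0)\ge\beta/C_0^2$. By Lemma 4, $F(X^0)\le H$, where $H$ is computed from the $n-m$ points outside the balls $B^j_l$. A union bound over the indices of the $m$ points in these balls gives $\Pr(j\text{ is bad})\le\varepsilon q^j$. By Markov's inequality, fewer than $\mu/4$ indices are bad, with probability at least $1-C\varepsilon$.

Thus, with probability at least $1-4/\mu-C\varepsilon-o(1)$, there are at least $\mu/4$ indices $j$ which are not bad and for which $E^j$ occurs. Apply Lemma 1 to each of their swaps, using all of the corresponding sets $\Omega^j$. The minimum obtained from $j$ has one point fewer than $Y$ in $\Omega^j$, and as many as $Y$ in the other sets. These minima are therefore spurious and distinct. Since $\varepsilon$ is arbitrary, and $\mu$ can be made arbitrarily large by increasing $J$, part (a) follows. ∎

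#### 4.2.2 Densities on Smooth Domains

Here we use the fact that hyperplanes nearly tangent to the boundary meet little mass. Constants $c,C$ do not depend on the parameters $A,\varepsilon$ introduced below, while $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with these parameters fixed.

**Projected densities.** After scaling and rotating, the support of $\nu$ lies in the unit ball and contains the first basis vector $e_1$. Since the boundary is $C^2$, the support also contains a ball $B((1-r_0)e_1,r_0)$. Fix a large number $A$, and set
$$
\sqrt\varepsilon=\frac{e^{-A}}{50A},\qquad p=(1-\varepsilon)e_1 .
$$
For a unit vector $\theta$, let
$$
\varphi=\sqrt{1-\theta_1^2},\qquad \rho_\theta=(\varepsilon+\varphi^2)^{(d-1)/2},\qquad W_\theta=[\theta\cdot p-\varepsilon/2,\ \theta\cdot p+\varepsilon/2].
$$
On $W_\theta$, the density of $\theta\cdot y$ for $y\sim\nu$ lies between $c\rho_\theta$ and $C\rho_\theta$. To see this, suppose that $\theta_1\ge0$ and $t\in W_\theta$. The hyperplane $\theta\cdot x=t$ cuts the unit ball at depth at most $\varphi^2+2\varepsilon$. It cuts the inner ball at depth at least $(r_0-\varepsilon)\varphi^2/2+\varepsilon/2$. Both sections therefore have area comparable to $\rho_\theta$.

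On $(0,1/2]$, the density of $\varphi$ is comparable to $\varphi^{d-2}$. Consequently,
$$
\mathbb E_\theta\Big[\frac{\min\{1,A\varphi\}}{\rho_\theta}\Big]\le C\log A,\qquad
\mathbb E_\theta\Big[\frac{\mathbf 1\{\varphi\le1/(50A)\}}{\rho_\theta}\Big]\ge c\int_{\sqrt\varepsilon}^{1/(50A)}\frac{d\varphi}\varphi=cA. \tag{8}
$$

**Properties of the sample.** Set
$$
h=n^{-7/(4d)},\qquad D=n^{-3/(2d)},\qquad u=n^{-1-1/(8d)} .
$$
Then $u\ll1/n\ll h\ll D$ and $nh\ge n^{1/8}$. The following hold with probability tending to $1$.

1. Every slab or ball $S$ contains between $n\nu(S)/2-C\log n$ and $2n\nu(S)+C\log n$ sample points. This is the relative deviation bound for classes of finite VC dimension [13, Thm. 5.1].
2. The first half of the sample contains $M$ pairs $(y,y')$ with $y\in B(p,\varepsilon/4)$ and $y'-y\in B(10he_1+10Ahe_2,h)$. Indeed, the number of such pairs has mean of order $n^2h^d=n^{1/4}$, and variance $O(n^2h^d+n^3h^{2d})=O(n^{1/4})$.
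3. For every such pair, no third sample point is within $D$ of $y$. The expected number of violations is $O(n^3h^dD^d)=O(n^{-1/4})$. In particular, the pairs are disjoint.
4. Any two sample points are at least $1/(n\log n)$ apart.

By properties 1 and 4, for every $j$,
$$
\sum_{l\ne j}\frac1{|y_j-y_l|}\le n+\int_{1/(n\log n)}^1\frac{C(nt^d+\log n)}{t^2}\,dt\le Cn\log^2n. \tag{9}
$$

Select the $M$ pairs using only the first half of the sample, and consider one of them. Write $y'-y=ae_1+b$ with $b\perp e_1$, so that $a\in[9h,11h]$ and $|b|\in[9Ah,11Ah]$. Obtain $X^0$ from $Y$ by replacing $y,y'$ with
$$
x=y+ae_1,\qquad x'=y+b .
$$
Let $Z=\{v:|v_1|\le h,\ |v-v_1e_1|\le Ah\}$. Let $K$ be the product of $x+Z$, of $x'+Z$, and of the balls $B(y_j,u)$ around the other sample points. We show that a minimizer of $F$ on $K$ lies in its interior.

**The cost of the swap.** For $X^0$ we have $|N|\le2$, and $N$ is supported in $W_\theta$. The two ways of matching $\{x,x'\}$ with $\{y,y'\}$ give
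$$
\int|N|\le2\min\{|a\theta_1|,|b\cdot\theta|\}\le22h\min\{1,A\varphi\}.
$$
Let $G(t)$ be the largest length of an open subinterval of $W_\theta$ which contains $t$, and contains at most one projected point from the second half of the sample. By Lemma 3, $w_\theta(X^0)\le\int|N(t)|G(t)\,dt$.

If $G(t)>2\ell$, then one of $(t-\ell,t)$ and $(t,t+\ell)$ lies in $W_\theta$ and contains at most one such point. This has probability at most $Ce^{-cn\rho_\theta\ell}$, so $\mathbb E[G(t)]\le C/(n\rho_\theta)$. Conditionally on the first half of the sample, Eq. (8) now gives
$$
\mathbb E[F(X^0)]\le C(\log A)\,h/n. \tag{10}
$$

**The wall.** Let $X\in K$, and suppose that one of its two swapped points, $\tilde x$, is on the boundary of its cylinder. Let $N_0$ be the function $N$ computed from the two swapped points and $y,y'$ alone.

Suppose that $\ell\ge h/2$, and that $|\theta\cdot(\tilde x-y)|$ and $|\theta\cdot(\tilde x-y')|$ are both at least $\ell$. By Lemma 3, $N_0\ne0$ almost everywhere on some interval $I$ of length $\ell$. The $\ell$-neighborhood of $I$ lies in $W_\theta$. By property 1, it contains at most $C_1n\rho_\theta\ell$ projected target points, where $C_1$ does not depend on $A$.

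Put $\lambda=1/(4C_1n\rho_\theta)$, so that $u<\lambda<\ell$ for large $n$. At least half of $I$ is at distance more than $\lambda$ from all projected target points. On this part $N=N_0$, since the other points have moved by at most $u$. Lemma 3 gives
$$
w_\theta(X)\ge\ell\lambda=c\ell/(n\rho_\theta). \tag{11}
$$
There are now two cases.

- Suppose $\tilde x$ is on a face $|v_1|=h$. Both $\tilde x-y$ and $\tilde x-y'$ have first coordinate at least $h$ in absolute value, and remaining part of norm at most $12Ah$. So Eq. (11) applies with $\ell=h/2$ whenever $\varphi\le1/(50A)$, and we use Eq. (8).
- Otherwise, both vectors have norm at least $Ah$. By Eq. (3), Eq. (11) applies with $\ell=cAh$ for at least half of the directions, and we use $\rho_\theta\le C$.

In both cases, $F(X)\ge cAh/n$. By Eq. (10) and Markov's inequality, this lower bound exceeds $F(X^0)$ for all $M$ pairs, except with probability at most $CM(\log A)/A$. Outside this event, a minimizer on $K$ has both swapped points in the interiors of their cylinders.

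**The other points.** Let $X\in K$. By property 1, every subinterval of $W_\theta$ of length $(\log^2n)/n$ contains a projected target point. Moving the unswapped points back to their targets changes each sorted projection by at most $u$. It also leaves a function $N$ which is supported in $W_\theta$ and has $|N|\le2$. By Lemma 3, the intervals of $X$ therefore satisfy $|I_i|\le g:=3(\log^2n)/n$.

Apply Lemma 5 with $z_0=y$, $L=30Ah$ and $u'=0$, with each other sample point forming its own group. Using Eq. (9) and property 3,
$$
|T_j(X)-y_j|\le C\big(u^2n\log^2n+gAh/D\big)=o(u).
$$
By Lemma 2, these points of a minimizer are interior as well.

The minimizer is thus a local minimum of $F$. It has no point within $u$ of $y$, whereas $Y$ and the minima obtained from the other pairs do. So we have $M$ distinct spurious minima, with probability at least $1-CM(\log A)/A-o(1)$. Letting $A\to\infty$ proves part (b). ∎

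### 4.3 Proof of Thm. 3

#### 4.3.1 An Invariant Set

We use Example 2, with $r$ small in terms of $d$, and then $R$ large. Put $u=R^{-1/2}$ and $u'=1/R$. Constants in $O(\cdot)$ depend only on $d$.

Suppose that each target point is within $u'$ of some $z_j$ or of $\pm(1,1)$. Let $m_\pm\ge1$ be the numbers of target points near $\pm(1,1)$, and assume that
$$
\text{each }z_j\text{ has at least }(m_++m_-)/4\text{ target points near it.} \tag{12}
$$
Define a product of balls $K$ as follows. If $y_i$ is near $z_j$, then $K_i=B(z_j,u)$. The other $m_++m_-$ indices are called *central*. With $m=\min\{m_+,m_-\}$, assign $m$ of them to each of the balls $B(\pm(1,-1),r)$, and $m_\pm-m$ of them to $B(\pm(1,1),r)$. Then the central points of any $X\in K$ and of $Y$ have the same counts in each row and each column of $\{\pm1\}^2$.

We claim that $T_i(X)$ lies in the interior of $K_i$, for all $X\in K$ and all $i$.

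**Three kinds of directions.** Write $\theta=(\varrho\cos\omega,\varrho\sin\omega,\theta'')$. The angle $\omega$ is uniform and independent of $(\varrho,\theta'')$. Call $\theta$ *exceptional* if $\varrho<10u$, or if $\omega$ is within $u$ of an endpoint of $\Sigma_1\cup\Sigma_2$. This has probability $O(u)$. Any other direction is *open* if $\omega\in\Sigma_1\cup\Sigma_2$, and *covered* otherwise.

The point of the circle with parameter $\omega'$ projects to $\varrho R\sin(\omega-\omega')$, and $10uR\sin u\ge9$. Hence in an open direction, $|\theta\cdot z_j|\ge9$ for all $j$. In a covered direction, the values $\theta\cdot z_j$ leave no gap longer than $2r^4$ in $[-2,2]$.

Moving all non-central points of $X$ and $Y$ onto their sites changes each sorted projection by at most $u$. After this change, $N$ is supported in $[-2,2]$ and $|N|\le m_++m_-$. By Lemma 3 and Eq. (12), each $I_i$ then lies in $[-2,2]$ and contains at most three projected sites. For the original clouds, it follows that
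$$
|I_i|\le5\ \text{ in all directions},\qquad |I_i|\le10r^4\ \text{ in covered directions}. \tag{13}
$$

**Non-central points.** Apply Lemma 5 with $z_0=0$, $L=2$ and $g=5$. The spacing of the sites gives
$$
P_j=O(ur^{-4}\log k),\qquad Q_j=2/R, \tag{14}
$$
where $k=O(R/r^4)$. So $|T_i(X)-z_j|/u\to0$ as $R\to\infty$, which proves the claim for these points.

**Central points.** Let $x_i\in B(q,r)$, where $q\in\{\pm1\}^2$. In an open direction, the central points are matched among themselves. Suppose also that $\varrho\ge10r$, which excludes a set of open directions of probability $O(r^4)$.

If $\omega\in\Sigma_1$, the projection separates the two columns. Since the column counts agree, $x_i$ is matched within its column. Similarly, if $\omega\in\Sigma_2$, it is matched within its row. In both cases, $|\theta\cdot(y_{\sigma_\theta(i)}-q)|\le4r^2+u'$.

Put $M_l=d\,\mathbb E[\theta\theta^\top\mathbf 1\{\omega\in\Sigma_l\}]$. A direct computation gives
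$$
M_1=\frac{2r^2}\pi\operatorname{diag}(2,0,1,\dots,1)+O(r^6),\qquad M_2=\frac{2r^2}\pi\operatorname{diag}(0,4,2,\dots,2)+O(r^6). \tag{15}
$$
Using Eq. (13) for all the remaining directions, we obtain
$$
T_i(X)-x_i=d\,\mathbb E\big[\theta\theta^\top(y_{\sigma_\theta(i)}-x_i)\big]=-(M_1+M_2)(x_i-q)+O(r^4).
$$
Hence $|T_i(X)-q|\le(1-cr^2)r+O(r^4)<r$, and the claim follows.

By Lemma 2, the set $K$ is invariant under gradient descent, and every minimizer of $F$ on $K$ is an interior local minimum. It is spurious, since it has points near $\pm(1,-1)$.

#### 4.3.2 Proof of Part (i)

Take $k=n-2$, with one target point in each of the $n$ open balls of radius $u'$. Then Eq. (12) holds, and $K$ does not depend on $Y$. It suffices to show that the minimizer on $K$ is unique for almost every such $Y$.

The function $V(Y)=\min_KF$ is locally Lipschitz, and hence differentiable almost everywhere. Fix a point $Y$ of differentiability and a minimizer $X$. Keeping $X$ and its matchings fixed gives a smooth upper bound on $V$, with equality at $Y$. Therefore,
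$$
\nabla_{y_j}V(Y)=\frac2d\big(y_j-U_j(X)\big),\qquad\text{where }\ U_j(X)=d\,\mathbb E_\theta\big[\theta\theta^\top x_{\sigma_\theta^{-1}(j)}\big].
$$
So all minimizers have the same value of $U=(U_1,\dots,U_n)$. We show that $U$ is injective on $K$.

Suppose that $X$ and $X+\Delta$ lie in $K$ and have the same value of $U$. The number $\theta\cdot x_{\sigma_\theta^{-1}(j)}$ is a sorted projection of $X$, whose rank is determined by $Y$ and $\theta$. It is Lipschitz along the segment $X+t\Delta$. The points remain distinct on this segment, so ties occur only for a null set of $(t,\theta)$. Integrating the derivative gives, for every $j$,
$$
d\,\mathbb E_{t,\theta}\big[\theta\theta^\top\Delta_{\sigma^{-1}_{t,\theta}(j)}\big]=0, \tag{16}
$$
where $t$ is uniform on $[0,1]$ and $\sigma_{t,\theta}$ is the matching of $X+t\Delta$.

Let $\|\Delta\|=\max_i|\Delta_i|$. By Lemma 5 and Eq. (14), a non-central index is matched to itself except with probability at most $\eta$, where $\eta\to0$ as $R\to\infty$. For such an index $j$, Eq. (16) gives $|\Delta_j|\le2d\eta\|\Delta\|$.

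Now take the two central equations in Eq. (16). By Eqs. (3) and (13), covered directions match a central point of $X+t\Delta$ to a central target point only with probability $O(r^4)$. Together with the matchings found above for open directions, this shows that the two central components of $\Delta$ enter through the matrix
$$
\begin{pmatrix}M_1&M_2\\M_2&M_1\end{pmatrix}+O(r^4).
$$
By Eq. (15), all eigenvalues of $M_1+M_2$ and $M_1-M_2$ have absolute value at least $cr^2$. (This is why the slits have different widths.) So the matrix has an inverse of norm $O(r^{-2})$. The non-central components contribute $O(\eta\|\Delta\|)$ to these two equations. Altogether, $\|\Delta\|\le Cr^{-2}\eta\|\Delta\|$, which forces $\Delta=0$ when $R$ is large. ∎

#### 4.3.3 Proof of Part (ii)

Fix $r$, $R$ and $k$. Let $\nu$ have a smooth density which gives mass $1/(k+2)$ to each of the balls of radius $u'$ around the sites $z_j$ and $\pm(1,1)$. With probability tending to $1$, the number of sample points in each ball is within $10\%$ of $n/(k+2)$. Then Eq. (12) holds, and Subsection 4.3.1 gives the first two assertions.

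Every $X\in K$ has at least $n/(k+2)$ points in the balls $B(\pm(1,-1),r)$, which are at distance more than $1$ from the support of $\nu$. Let $x$ be such a point. Open directions have probability at least $cr^2$. By Eq. (3), the directions for which $\theta\cdot x$ is within $r^3$ of $\pm\theta\cdot(1,1)$ have probability $O(r^3)$. In all other open directions, $\theta\cdot x$ is at distance at least $r^3/2$ from every projected target point. Hence $\psi(x)\ge cr^8$, and so $F(X)/n\ge cr^8/(k+2)$, which does not depend on $n$. ∎

### 4.4 Technical Proofs

#### 4.4.1 Proof of Lemma 3

Let $t$ differ from all $a_i$ and $b_i$, and put $p=\#\{i:a_i\le t\}$ and $q=\#\{i:b_i\le t\}$. Then $t\in I_i$ exactly when $\min\{p,q\}<i\le\max\{p,q\}$. This gives the first claim.

Suppose that $I_i$ is non-empty and contains $l$ of the values $b_j$. If $a_i<b_i$, then $N(a_i)\ge i-(i-1-l)=l+1$. If $a_i>b_i$, then $N(t)\le(i-1)-(i+l)=-l-1$ for $t$ slightly below $a_i$. This gives the second claim.

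Finally, $|I_i|^2=2\int_{I_i}|t-b_i|\,dt\ge2\int_{I_i}\min_j|t-b_j|\,dt$. Summing over $i$ and using the first claim gives the inequality. ∎

#### 4.4.2 Proof of Lemma 4

Of the four points involved in the swap, only $p_+$ lies in $\Omega$. For the cost, we may assume by homogeneity that $|\theta|=1$. Then $|N|\le2$, the function $N$ is supported in $[-2,2]$, and $\int|N|\le2(2+\delta)\le5$.

If $t$ is at distance more than $\delta$ from $\theta\cdot\Gamma$, then the hyperplane $\theta\cdot x=t$ misses $\Gamma$, and $p_\pm$ lies on the same side of it as $\pm(1,1)$. The second property in Example 1 gives $N(t)=0$. Thus every $t$ with $N(t)\ne0$ is within $2\delta$ of a projected target point.

By Lemma 3, the projected target points cut each $I_i$ into at most two pieces. By the above, each piece has length at most $\min\{4\delta,G_\theta\}$. The lemma follows from $w_\theta(X^0)\le\max_i|I_i|\cdot\int|N|$. ∎

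#### 4.4.3 Proof of Lemma 5

Let $i$ be in group $j\ge1$. Consider the events
$$
E_1=\{|\theta\cdot(z_j-z_0)|\le L+u\},\qquad E_2=\{|\theta\cdot(z_j-z_l)|\le2u\text{ for some }l\ne0,j\}.
$$
By Eq. (3), they have probabilities at most $CQ_j$ and $CP_j$ respectively. Put $\zeta=|\theta\cdot(y_{\sigma_\theta(i)}-z_j)|$. We always have $\zeta\le g+u\le2g$.

Outside $E_1$, the value $t=\theta\cdot x_i$ is not in the projection of $B(z_0,L)$. For every index $l$, therefore, $\theta\cdot x_l\le t$ implies $\theta\cdot y_l\le t+2u$, and $\theta\cdot x_l\ge t$ implies $\theta\cdot y_l\ge t-2u$. Comparing ranks shows that $x_i$ is matched to a value within $2u$ of $t$, so $\zeta\le3u$.

Outside $E_1\cup E_2$, the projection of $B(z_j,u)$ is disjoint from the projections of the balls containing the other groups. Group $j$ then occupies the same ranks in both clouds. So $\sigma_\theta(i)$ is in group $j$, and $\zeta\le u'$. This proves the first bound. The second follows from
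$$
|T_i(X)-z_j|=d\,\big|\mathbb E\big[\theta\theta^\top(y_{\sigma_\theta(i)}-z_j)\big]\big|\le d\,\mathbb E[\zeta]\le C(u'+uP_j+gQ_j).\qquad∎
$$

## References

[1] J. Rabin, G. Peyré, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*, 2011.

[2] N. Bonneel, J. Rabin, G. Peyré, and H. Pfister. Sliced and Radon Wasserstein barycenters of measures. *Journal of Mathematical Imaging and Vision*, 51:22–45, 2015.

[3] I. Deshpande, Z. Zhang, and A. Schwing. Generative modeling using the sliced Wasserstein distance. In *CVPR*, 2018.

[4] A. Liutkus, U. Şimşekli, S. Majewski, A. Durmus, and F.-R. Stöter. Sliced-Wasserstein flows: Nonparametric generative modeling via optimal transport and diffusions. In *ICML*, 2019.

[5] E. Tanguy, R. Flamary, and J. Delon. Properties of discrete sliced Wasserstein losses. *Mathematics of Computation*. arXiv:2307.10352.

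[6] G. Cozzi and F. Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313, 2024.

[7] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[8] C. Vauthier, A. Korba, and Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. In *ICML*, 2025.

[9] *Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance*. Preprint, arXiv:2612.14031.

[10] *Smooth and stable spurious critical points of the sliced-Wasserstein loss*. Preprint, arXiv:2612.44910.

[11] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9:371–377, 1957.

[12] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. In *ICML*, 2018.

[13] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.
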